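# The Value of Concealing Sensor Accuracies in Network Inspection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the network inspection game of McCann and Dahan, in which a defender positions $b_1$ sensors of different accuracies and an attacker maximizes the expected number of undetected attacks. With disjoint monitoring sets, one attack strategy is optimal for all accuracies, so concealing them is worthless. We determine how far this property extends to overlapping monitoring sets. Suppose the accuracies lie in a fixed interval $[\underline\lambda,\bar\lambda]$ with $0<\underline\lambda<\bar\lambda<1$. Over all networks and priors, the largest factor by which concealment reduces the expected number of undetected attacks is $\exp(\Theta(b_1^{1/3}))$. We also find the dependence on the interval, which has three regimes. In particular, for each fixed $b_1\ge2$, the largest factor is $\Theta(D^{b_1})$ as $D=\ln\frac{1-\underline\lambda}{1-\bar\lambda}$ tends to infinity.

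## 1. Introduction

Operators of water, gas and power networks rely on sensors to notice attacks. An adversary can often learn the layout of a network and count its sensors. Learning how reliable each sensor is can be much harder. It is therefore natural to ask how much protection this uncertainty provides.

We address this question in the zero-sum game of McCann and Dahan [1]. They solved the game when each component can be monitored from only one location. Their equilibrium attack strategy depends only on the sizes of the monitoring sets and the number of attacks, so the attacker does not need to know the sensors' accuracies. They later found the same independence in an inspection game with capacitated locations and incomplete information, and concluded that concealing detection capabilities brings no advantage there [2].

For overlapping monitoring sets, Dahan, Sela and Amin [3] built approximate equilibria for perfect sensors from set covers and set packings. The heuristic of [1] adapts set covers to heterogeneous sensors, and Bahamondes and Dahan [4] gave algorithms for location-specific detection probabilities. In these works the attacker knows the detection probabilities. Secrecy about defensive resources has been studied in other security games [5]. To our knowledge, the value of concealing accuracies has not been bounded for overlapping monitoring sets.

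We make two contributions. First, we construct networks on which every attack strategy chosen without the accuracies is far from optimal for some accuracies. For $b_1$ sensors and any fixed nondegenerate closed interval of accuracies in $(0,1)$, the loss is a factor $\exp(\Omega(b_1^{1/3}))$. If accuracies may approach 1, it is unbounded already for two sensors. Second, we prove matching upper bounds, up to constants in the exponent, by exhibiting a single attack strategy on each network.

Several of our tools come from other areas. Majorization and small sets of representative objectives are standard in simultaneous optimization [6, 7]. We count representatives with Bronshtein's entropy bound for convex functions [8, 9]. Our first construction perturbs a staircase independently in many places, as in the cube-root lower bound for online isotonic regression [10].

Section 2 defines the value of secrecy. Section 3 states the main theorem and proves the lower bounds. Section 4 proves the upper bounds, and Section 5 concludes.

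## 2. Problem Description

A network consists of a finite set of nodes $V$, a finite set of components $E$, and a monitoring set $E_v\subseteq E$ for each node $v$. The defender (**P1**) has $b\coloneqq b_1\le|V|$ sensors. She chooses a positioning $s=(s_1,\dots,s_b)$ with at most one sensor per node. Here $s_k=0$ means that sensor $k$ is unused, and $E_0=\emptyset$. The attacker (**P2**) targets a set $T$ of at most $b_2\le |E|$ components. We write $[k]=\{1,\dots,k\}$.

Sensor $k$ detects each attack in its monitoring set with probability $\lambda_k$, independently. We call $x_k=-\ln(1-\lambda_k)$ its *strength*. A *fleet* is a vector of strengths $x_1\ge\dots\ge x_b$. The expected number of undetected attacks is

$$U_x(s,T)=\sum_{e\in T}\exp\Big(-\sum_{k:\,e\in E_{s_k}}x_k\Big).$$

This payoff extends by expectation to mixed strategies $\sigma^1,\sigma^2$. The guarantee of an attack strategy and the value of the game are

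$$G(x,\sigma^2)=\min_s U_x(s,\sigma^2),\qquad U^*(x)=\max_{\sigma^2}G(x,\sigma^2).$$

Now let the fleet be drawn from a commonly known, finitely supported prior $\mu$. **P1** observes the fleet. If **P2** also observes it, he obtains $\mathbb E_\mu U^*(x)$. Otherwise he must use one strategy against all fleets. The *value of secrecy* is the ratio of the two game values:

$$\frac{\mathbb E_\mu\, U^*(x)}{\max_{\sigma^2}\mathbb E_\mu\, G(x,\sigma^2)}\ \ge\ 1. \tag{1}$$

Fix an interval $I=[\underline\lambda,\bar\lambda]$ with $0<\underline\lambda<\bar\lambda<1$. The corresponding strengths form an interval $[\underline x,\bar x]$ of length

$$D=\ln\frac{1-\underline\lambda}{1-\bar\lambda}.$$

Let $S(b,I)$ be the supremum of (1) over all networks, all $b_2$, and all priors on fleets with accuracies in $I$.

For disjoint monitoring sets, (1) equals 1 by [1, Theorem 1]. It also equals 1 when $b=1$: whatever the accuracy, **P2** uses $b_2$ attacks and minimizes the largest expected number of attacks in a monitoring set.

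**Example 1.** Consider six nodes, three components and one attack. Component $e_0$ is monitored from $v_1,v_2$, component $e_1$ from $v_1,v_3,v_4$, and component $e_2$ from $v_2,v_5,v_6$. Two sensors have accuracy $3/4$. Four more share an accuracy that is equally likely to be $3/4$ or $1/4$.

By Lemma 2 below, it is optimal in both cases to put the first two sensors at $v_1,v_2$ and the others at the remaining nodes. An attack on $e_0$ is then missed with probability $4/64$. An attack on $e_1$ or $e_2$ is missed with probability $1/64$ in the first case and $9/64$ in the second. An informed attacker obtains $6.5/64$ on average, and an uninformed one obtains $5/64$. The value of secrecy is $1.3$. △

## 3. Game-Theoretic Analysis for Overlapping Monitoring Sets

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for every $b\ge2$ and every interval $I$ as above.*

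*(a) If $D\le1$, then* $\;c\exp\big(c(bD)^{1/3}\big)\le S(b,I)\le\exp\big(C(bD)^{1/3}\big)$.

*(b) If $1\le D\le b$, then* $\;c\exp\big(c(bD^2)^{1/3}\big)\le S(b,I)\le\exp\big(C(bD^2)^{1/3}\big)$.

*(c) If $D\ge b$, then* $\;(cD/b)^b\le S(b,I)\le(CD/b)^b$.

*The lower bounds hold for each prescribed $b_2\ge1$. For every network and $b_2$, one attack strategy, independent of the prior, is within the stated upper bound of optimal against every fleet with accuracies in $I$.*

The theorem also limits a common way of proving performance guarantees. One certifies an inspection strategy $\sigma^1$ by exhibiting an attack strategy $\sigma^2$ and bounding $\max_TU_x(\sigma^1,T)/G(x,\sigma^2)$. Suppose $\sigma^2$ is chosen without the accuracies, for instance from a set packing. For fixed $I$, this ratio is then $\exp(\Omega(b^{1/3}))$ on some instances, even when $\sigma^1$ is optimal.

The lower bounds in Theorem 1 use the following criterion.

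**Lemma 1.** *Consider a network with $b_2=1$ and a finite set $\mathcal F$ of fleets. Suppose that there are numbers $0<\gamma_x\le U^*(x)$ and inspection strategies $\sigma^1_x$ such that*

$$\frac1{|\mathcal F|}\sum_{x\in\mathcal F}\frac{U_x(\sigma^1_x,\{e\})}{\gamma_x}\le\eta\qquad\text{for all }e\in E.$$

*Then for every $b_2\ge1$, replacing each component by $b_2$ copies gives a game whose value of secrecy is at least $1/\eta$ for some prior on $\mathcal F$.*

*Proof.* Let $Z=\sum_x1/\gamma_x$ and $\mu_x=1/(Z\gamma_x)$. An informed attacker can draw a component from his single-attack equilibrium strategy and target all its copies. The numerator of (1) is thus at least $b_2|\mathcal F|/Z$. If **P1** plays $\sigma^1_x$ with fleet $x$, an attack on any fixed component is missed with probability at most $\eta|\mathcal F|/Z$. The denominator is thus at most $b_2\eta|\mathcal F|/Z$. ∎

### 3.1. Block Networks

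Our first networks have exactly $b$ nodes, divided into blocks of sizes $n_1,\dots,n_M$. A *pattern* is an integer vector $a$ with

$$1\ge a_1/n_1\ge\dots\ge a_M/n_M\ge0.$$

A *group* with pattern $a$ is a set of components with two properties. Each component is monitored from exactly $a_t$ nodes of block $t$. Each node of block $t$ monitors a fraction $a_t/n_t$ of the group.

Groups can be built by cycling. Take a common multiple $N$ of the sizes $n_t$ with $a_t>0$, and monitor component $l\in[N]$ from nodes $l+1,\dots,l+a_t \pmod{n_t}$ of block $t$.

A *block fleet* $u$ has $n_t$ sensors of strength $u_t$, where $u_1\ge\dots\ge u_M$. Its *aligned positioning* puts these $n_t$ sensors on block $t$.

**Lemma 2.** *The aligned positioning of $u$ misses an attack on any component of a group with pattern $a$ with probability $\exp(-\langle a,u\rangle)$. Every positioning of $u$ misses a uniformly random attack on this group with at least that probability.*

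*Proof.* The first claim is immediate. For the second, let $\omega_v$ be the strength at node $v$, or zero if $v$ is empty. Let $p_v$ be the fraction of the group monitored from $v$. By Jensen's inequality, the attack is missed with probability at least $\exp(-\sum_vp_v\omega_v)$. Both $a_t/n_t$ and $u_t$ are nonincreasing, so the rearrangement inequality gives $\sum_vp_v\omega_v\le\langle a,u\rangle$. ∎

**Proposition 1.** *Let $D'=\min\{D,1\}$ and suppose that $m=\lfloor(bD')^{1/3}/4\rfloor\ge1$. For every $b_2$, there are a network with $b$ nodes and at most $b_2b2^m$ components, and a prior with accuracies in $I$, whose value of secrecy is at least $\exp(m/3)$.*

*Proof.* Set

$$g=\Big\lfloor\frac b{33m^2}\Big\rfloor,\qquad n=11mg,\qquad\delta=\frac{D'}{11m}.$$

Since $b\ge bD'\ge64m^3$, we have $g\ge1$. Hence $g\ge b/(66m^2)$ and

$$12g\delta\ge\frac{12bD'}{726m^3}>1.$$

Form $3m$ blocks of size $n$. Any remaining nodes form a last block, on which all patterns are zero and all fleets have strength $\underline x$.

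For $\xi\in\{-1,1\}^m$, let $z^\xi\in\mathbb Z^{3m}$ have $i$-th triple $\xi_i(1,-2,1)$. Let $\ell_t=3(3m+1-t)$ for $t\in[3m]$. Consecutive entries of $z^\xi$ differ by at most 3, so $\ell+z^\xi$ and $\ell-z^\xi$ are nonincreasing. Their entries lie in $[1,11m]$. Therefore

$$u^\xi=\underline x\mathbf 1+\delta(\ell+z^\xi)\qquad\text{and}\qquad a^\xi=g(\ell-z^\xi)$$

define a block fleet with accuracies in $I$ and a pattern. The network has a group of $n$ components for each pattern $a^\xi$. To keep all monitoring sets nonempty, add one component monitored from every node. It is never missed more often than any other component.

Each $z^\xi$ is orthogonal to $\mathbf 1$ and to $\ell$. Also, $\langle z^\xi,z^\zeta\rangle=6m-12r(\xi,\zeta)$, where $r$ is the Hamming distance. Hence

$$\langle a^\zeta,u^\xi\rangle=A+12g\delta\, r(\xi,\zeta)$$

for a number $A$ independent of $\xi$ and $\zeta$. By Lemma 2, every fleet has single-attack value $\exp(-A)$. Lemma 1 applies to the aligned positionings with

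$$\eta=\Big(\frac{1+\exp(-12g\delta)}2\Big)^m\le\Big(\frac{1+\mathrm e^{-1}}2\Big)^m\le\exp(-m/3).\qquad∎$$

In this network, the same deterministic positioning is optimal for every fleet in the prior. The entire gain therefore comes from hiding the accuracies.

Many components are necessary for such a gain. A uniformly random attack plan of size $b_2$ targets each component with probability $b_2/|E|$, so (1) never exceeds $|E|/b_2$.

For large $b$ and fixed $I$, even an informed attacker is rarely missed in Proposition 1. The next proposition shows that secrecy can also matter when he is almost always missed, and when the overlap is minimal.

**Proposition 2.** *Let $\varepsilon>0$ and $b_2=1$. Each of the following holds for some number of sensors, network and prior.*

*(a) An informed attacker is missed with probability at least $1-\varepsilon$, and an uninformed one with probability at most $\varepsilon$. Here the accuracies depend on $\varepsilon$ and may be close to 0.*

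*(b) The accuracies lie in any prescribed interval $I$, every component is monitored from exactly two nodes, and the value of secrecy is at least $\exp(D/2)-\varepsilon$.*

*Proof.* Let $M,\theta\ge2$ be integers. Both priors are uniform on $M$ fleets.

(a) Take $M$ blocks of sizes $n_t=\theta^{2t}$. For $i\in[M]$, define a pattern and a block fleet by

$$a^i_t=\begin{cases}\theta^{t-1}&t=i,\\ \theta^t&t\ne i,\end{cases}\qquad u^i_t=\begin{cases}\theta^{-t}\ln M&t=i,\\ \theta^{-t-1}\ln M&t\ne i.\end{cases}$$

Include one group per pattern. Then $\langle a^i,u^i\rangle=M\ln M/\theta$, while $\langle a^j,u^i\rangle\ge\ln M$ for $j\ne i$. By Lemma 2, the informed value is at least $\exp(-M\ln M/\theta)$ and the uninformed value is at most $2/M$. Choose $M$ large, and then $\theta$.

(b) Take $2M$ blocks of sizes $n_t=\theta^t$. For $j\in[M]$, create a component of class $j$ for each pair consisting of a node in block $j$ and a node in block $2M+1-j$. It is monitored from these two nodes only.

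Let $x^\circ=(\underline x+\bar x)/2$. Fleet $u^i$ has strength $\bar x$ on blocks $t<i$, strength $x^\circ$ on blocks $i\le t\le2M-i$, and strength $\underline x$ on the rest. Its aligned positioning misses class $i$ with probability $\exp(-\underline x-x^\circ)$ and every other class with probability $\exp(-2x^\circ)$. The uninformed value is therefore at most

$$M^{-1}\exp(-\underline x-x^\circ)+\exp(-2x^\circ).$$

At most $n_t/(\theta-1)$ sensors of fleet $u^i$ are stronger than $u^i_t$. Under any positioning, the mean strength on block $t$ is thus at most $u^i_t+\bar x/(\theta-1)$. By Jensen's inequality, a uniform attack on class $i$ guarantees $\exp(-\underline x-x^\circ-2\bar x/(\theta-1))$. As $M,\theta\to\infty$, the ratio of the two bounds tends to $\exp(D/2)$. ∎

### 3.2. Wide Accuracy Intervals

Large $D$ calls for a different network. For each fleet we provide many *kits*, each consisting of $b$ nodes (its *slots*) suited to that fleet. Choosing a random kit lets **P1** protect every component. The difficulty is to show that she cannot hurt an informed attacker by using another fleet's kit, or by scattering her sensors over several kits.

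In this subsection, $b\ge2$, $W\ge100$, and all strengths lie in $[W,1.01W]$. Let $h=\lceil b/2\rceil$, so that

$$b/2\le h\le2b/3,\qquad (b+1)/3\le h\le(b+1)/2.$$

We extend each vector in $\mathbb R^b$ by a zero entry with index 0, and write $d(H)=\sum_{v\in H}d_v$. With $H$ a uniformly random $h$-subset of $\{0,\dots,b\}$, define

$$\Psi(d)=\mathbb E\exp\Big(d(H)-\frac h{b+1}\sum_{v=0}^bd_v\Big),\qquad \tau_x=\exp\Big(-1.03hW-\frac h{b+1}\sum_{k=1}^b(x_k-W)\Big).$$

Jensen's inequality gives $\Psi\ge1$. Moreover, $\mathrm e^{-1.04hW}\le\tau_x\le\mathrm e^{-1.03hW}$.

The next lemma describes which slots of a kit for fleet $x$ monitor a random target chosen against fleet $y$.

**Lemma 3.** *For any fleets $x,y$, there is a distribution $\rho^{xy}$ on subsets $K\subseteq[b]$ such that $F(\omega)=\mathbb E_{K\sim\rho^{xy}}\,\mathrm e^{-\omega(K)}$ has the following properties.*

*(i) $F(x)\le2\tau_x/\Psi(x-y)$.*

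*(ii) Place any $a$ sensors of $y$ in distinct slots, and let $\omega$ list the resulting strengths, with zeros at empty slots. Then $F(\omega)\ge\tau_y^{a/b}$.*

*Proof.* Let

$$\kappa=\frac{\tau_x}{\Psi(x-y)}=\frac{\tau_y}{\mathbb E\,\mathrm e^{(x-y)(H)}}.$$

The first expression gives $\kappa\le\mathrm e^{-1.03hW}$, and the second gives $\kappa\ge\mathrm e^{-1.05hW}$.

For each $h$-subset $H$ of $\{0,\dots,b\}$, assign mass $\kappa\,\mathrm e^{x(H)}/\binom{b+1}h$ to $H\setminus\{0\}$. We call this the *main part*. Its total mass is at most $\mathrm e^{-0.02hW}<1/2$, and its contribution to $F(\omega)$ is

$$F_0(\omega)=\kappa\,\mathbb E\,\mathrm e^{(x-\omega)(H)}.$$

Spread the remaining mass uniformly over the subsets of $[b]$ of size $\lceil3b/4\rceil$.

We have $F_0(x)=\kappa$. Since $\lceil3b/4\rceil\ge9h/8$, the remaining mass contributes at most $\mathrm e^{-9hW/8}\le\kappa$ to $F(x)$. This proves (i).

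For (ii), write $\tau_y=\mathrm e^{-bt}$. Then $W/2\le t\le1.04hW/b\le0.7W$, and we must show that $F(\omega)\ge\mathrm e^{-at}$. This is trivial for $a=0$. We will use the standard bound

$$\binom rj\Big/\binom pj\ge\Big(\frac r{\mathrm ep}\Big)^j\qquad(1\le j\le r\le p). \tag{2}$$

*Case 1: $1\le a\le b/4$.* Here $\lfloor b/4\rfloor\ge b/8$. A uniform subset of size $\lceil3b/4\rceil$ avoids the occupied slots with probability $\binom{\lfloor b/4\rfloor}a/\binom ba\ge(8\mathrm e)^{-a}$. Hence $F(\omega)\ge\frac12(8\mathrm e)^{-a}\ge\mathrm e^{-at}$.

*Case 2: $a=b$.* The function $F_0$ is a positive multiple of the $h$-th elementary symmetric polynomial in the variables $z_v=\mathrm e^{x_v-\omega_v}$. As a function of two variables $z_i,z_j$, it has the form $A_0+A_1(z_i+z_j)+A_2z_iz_j$ with nonnegative coefficients.

Suppose that $1\le i<j$ and $\omega_i<\omega_j$. Exchanging the two sensors preserves $z_iz_j$ and decreases $z_i+z_j$ by

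$$(\mathrm e^{x_i}-\mathrm e^{x_j})(\mathrm e^{-\omega_i}-\mathrm e^{-\omega_j})\ge0.$$

Sorting the sensors therefore does not increase $F_0$. It follows that $F_0(\omega)\ge F_0(y)=\tau_y$.

*Case 3: $b/4<a<b$.* Fill the empty slots with the remaining sensors of $y$ to obtain $\omega'$. Case 2 gives $F_0(\omega')\ge\tau_y$. Let $\nu$ be the distribution on $h$-subsets with $\nu(H)$ proportional to $\mathrm e^{(x-\omega')(H)}$. Choose a set $B$ of $j=\min\{b-a,h\}$ originally empty slots. Keeping only the terms with $B\subseteq H$ gives

$$F_0(\omega)\ge F_0(\omega')\,\mathrm e^{jW}\,\nu(B\subseteq H).$$

Let $B'$ be any $j$-subset of $\{0,\dots,b\}$. Exchanging $B\setminus B'$ with $B'\setminus B$ takes at most $j$ transpositions. It maps the $h$-subsets containing $B'$ bijectively to those containing $B$. All entries of $x-\omega'$ have absolute value at most $0.01W$, so

$$\nu(B\subseteq H)\ge\mathrm e^{-0.02jW}\nu(B'\subseteq H).$$

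The average of $\nu(B'\subseteq H)$ over $B'$ is $\binom hj/\binom{b+1}j$, which is at least $(3\mathrm e)^{-j}$ by (2). Since $W\ge100$, we obtain $F_0(\omega)\ge\tau_y\,\mathrm e^{0.95jW}$.

Finally, $(b-a)t\le0.95jW$. If $j=b-a$, this follows from $t\le0.7W$. If $j=h$, it follows from $(b-a)t\le\frac34\cdot1.04hW$. Thus $F(\omega)\ge\tau_y\,\mathrm e^{(b-a)t}=\mathrm e^{-at}$. ∎

Property (ii) multiplies across independent kits, which is what makes scattering the sensors useless.

**Proposition 3.** *Let $\mathcal F$ be a finite set of fleets with strengths in $[W,1.01W]$. For every $b_2$, some network and some prior on $\mathcal F$ have value of secrecy at least*

$$\frac{|\mathcal F|}{6\,\max_{y\in\mathcal F}\sum_{x\in\mathcal F}1/\Psi(x-y)}.$$

*Proof.* For a large integer $N$, let $V=\mathcal F\times[N]\times[b]$. The nodes $(x,l,1),\dots,(x,l,b)$ form kit $(x,l)$. An array $(K_{x,l})$ of subsets of $[b]$ describes a potential component, which is monitored from $(x,l,v)$ exactly when $v\in K_{x,l}$. Call the array *$y$-typical* if

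$$\frac1N\sum_{l=1}^N\mathrm e^{-x(K_{x,l})}\le\frac{3\tau_x}{\Psi(x-y)}\qquad\text{for all }x\in\mathcal F. \tag{3}$$

Let $E$ consist of the arrays that are $y$-typical for some $y\in\mathcal F$.

Let $P^y$ be the distribution on arrays with independent entries $K_{x,l}\sim\rho^{xy}$. By Lemma 3(i) and the law of large numbers, we can fix $N$ so that, for every $y$, a draw from $P^y$ fails to be $y$-typical with probability at most $\tau_y/2$.

Consider any positioning of fleet $y$, with $a_{x,l}$ sensors in kit $(x,l)$. By independence and Lemma 3(ii), it misses a target drawn from $P^y$ with probability at least

$$\prod_{x,l}\tau_y^{a_{x,l}/b}\ge\tau_y.$$

Conditioning on being $y$-typical lowers this probability by at most $\tau_y/2$ and gives an attack strategy supported on $E$. Hence $U^*(y)\ge\tau_y/2$ when $b_2=1$.

With fleet $x$, let **P1** choose $l\in[N]$ uniformly and put sensor $k$ at $(x,l,k)$. Her probability of missing a component is the left side of (3). Now apply Lemma 1 with $\gamma_x=\tau_x/2$. ∎

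It remains to find many fleets that are far apart as measured by $\Psi$.

**Lemma 4.** *Let $(i,j)$ be a uniformly random pair of distinct indices in $\{0,\dots,b\}$. Then*

$$\ln\Psi(d)\ge h\,\mathbb E\ln\cosh\frac{d_i-d_j}2.$$

*Proof.* Adding a constant to all $b+1$ entries changes neither side, so assume that they sum to zero. Generate $H$ by drawing $h$ disjoint pairs $(i_r,j_r)$ uniformly and keeping one member of each pair by a fair coin. Then

$$\Psi(d)=\mathbb E\prod_{r=1}^h\exp\Big(\frac{d_{i_r}+d_{j_r}}2\Big)\cosh\frac{d_{i_r}-d_{j_r}}2.$$

Take logarithms and apply Jensen's inequality. The linear terms have mean zero. ∎

*Proof of the lower bounds in Theorem 1.* Since (1) is at least 1, a small choice of $c$ covers all cases in which $bD$, $bD^2$ or $D/b$, respectively, is below an absolute constant. Proposition 1 gives (a), and also (b) when $D\le101$.

Assume now that $D\ge101$. Put $D'=D/101$ and $W=\bar x-D'$. Since $\bar x\ge D$, we have $W\ge100D'\ge100$. Thus $[W,W+D']$ is contained in both $[\underline x,\bar x]$ and $[W,1.01W]$.

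*Part (b).* Let $m=\lfloor(bD'^2)^{1/3}/8\rfloor\le b/8$. We may assume that $m\ge1$. Form $m$ blocks of $n=\lfloor b/(2m)\rfloor\ge b/(4m)$ sensors. For $\xi\in\{0,1\}^m$, give block $t$ the strength $W+(m-t+\xi_t)D'/m$, and give all remaining sensors the strength $W$. This defines $2^m$ fleets.

Suppose that the labels of two fleets differ in $r$ places. Their difference $d$ has $rn$ entries of absolute value $D'/m$ and at least $b/2+1$ zero entries. A random pair contains one entry of each kind with probability at least $rn/b$. Lemma 4 and the inequality $\ln\cosh z\ge\frac13\min\{z^2,1\}$ give

$$\ln\Psi(d)\ge\frac{rb}{8m}\ln\cosh\frac{D'}{2m}\ge r\min\Big\{\frac{bD'^2}{96m^3},\frac b{24m}\Big\}\ge\frac r3.$$

By Proposition 3,

$$S(b,I)\ge\frac16\Big(\frac2{1+\mathrm e^{-1/3}}\Big)^m\ge\frac16\,\mathrm e^{m/7}.$$

*Part (c).* We may assume that $L=\lfloor D'/b\rfloor\ge1$, so that $L\ge D/(202b)$. Take the $L^b$ fleets

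$$x_k=W+(b-k)L+\xi_k,\qquad\xi\in\{0,\dots,L-1\}^b.$$

For $d=x-y\in\mathbb Z^{b+1}$, let $\tilde d$ be obtained by subtracting the lower median of its entries from every entry. A median minimizes the sum of absolute deviations, so $\mathbb E|d_i-d_j|\ge\|\tilde d\|_1/b$. Since $\ln\cosh z\ge|z|-\ln2$, Lemma 4 gives

$$1/\Psi(d)\le2^h\exp(-\|\tilde d\|_1/4).$$

The map $d\mapsto\tilde d$ is injective because $d_0=0$. Hence, for every $y$,

$$6\sum_x\frac1{\Psi(x-y)}\le6\cdot2^h\Big(\sum_{z\in\mathbb Z}\mathrm e^{-|z|/4}\Big)^{b+1}\le6\cdot2^b\cdot9^{b+1}\le150^b.$$

Proposition 3 yields $S(b,I)\ge(L/150)^b$, which proves (c). ∎

## 4. General Case Approximation for an Uninformed Attacker

### 4.1. Solution Approach

We divide the fleets into classes whose members behave alike on every network. **P2** then picks a class uniformly at random and plays an equilibrium strategy for one of its members.

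To keep the classes few, we compare fleets through the partial sums of their miss probabilities $q_k=\mathrm e^{-x_k}$. Fix $\sigma^2$ and write its guarantee as $G(q)$. This is a symmetric function of $q$, and it is a minimum of multilinear polynomials with nonnegative coefficients. We use the same formula for all $q\in(0,\infty)^b$.

**Lemma 5.** *Let $q,q'$ agree outside a set $B$ of $n$ sensors, and let all their entries on $B$ be at least $\alpha>0$. Let $Q(k)$ and $Q'(k)$ be the sums of their $k$ smallest entries on $B$. If $r\ge0$ and $Q(k)\le Q'(k)+r\alpha$ for all $k\in[n]$, then $G(q)\le\mathrm e^rG(q')$.*

*Proof.* We use two facts. First, multiplying one entry by $t\ge1$ multiplies $G$ by a factor in $[1,t]$.

Second, $G$ does not decrease when $(q_i,q_j)$ is replaced by

$$\big(tq_i+(1-t)q_j,\ (1-t)q_i+tq_j\big),\qquad t\in[0,1].$$

To see this, take an optimal positioning for the new vector. With the old vector, use that positioning with probability $t$, and otherwise exchange sensors $i$ and $j$. A component monitored from at most one of the two positions makes the same expected contribution as under the new vector. A component monitored from both contributes no more, because averaging two numbers does not decrease their product.

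Suppose that $r=0$. Raise the largest entry of $q$ on $B$ by $Q'(n)-Q(n)$. The resulting vector majorizes $q'$ on $B$. By the Hardy–Littlewood–Pólya lemma, a vector can be turned into any vector that it majorizes by finitely many of the above averaging steps [11, Lemma 2.B.1]. Hence $G(q)\le G(q')$.

For $r>0$, choose $\theta$ with $\sum_{k\in B}\max\{\theta-q'_k,0\}=r\alpha$. Obtain $q''$ from $q'$ by raising to $\theta$ every entry on $B$ that is below $\theta$. Say that $k_0$ entries are raised. For $k\ge k_0$, we have $Q''(k)=Q'(k)+r\alpha\ge Q(k)$. For $k<k_0$, we have

$$Q(k)/k\le Q(k_0)/k_0\le\theta=Q''(k)/k.$$

The case $r=0$ and the first fact now give

$$G(q)\le G(q'')\le G(q')\prod_{k\in B}\frac{q''_k}{q'_k}\le G(q')\exp\Big(\sum_{k\in B}\frac{q''_k-q'_k}\alpha\Big)=\mathrm e^rG(q').\qquad∎$$

The partial sums $Q(k)$ are convex in $k$. We can therefore count them with the following result ([8, Theorem 6]; see also [9, Theorem 3.2]).

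**Bronshtein's theorem.** *There is an absolute constant $C_0$ such that, for every $\varepsilon>0$, the convex 1-Lipschitz functions $[0,1]\to[0,1]$ can be partitioned into at most $\exp(C_0\varepsilon^{-1/2})$ cells of diameter at most $\varepsilon$ in the supremum norm.*

The cited statements concern covers by balls of small radius. Enlarging $C_0$ gives the form above for $\varepsilon\le1$, and one cell suffices for $\varepsilon\ge1$.

### 4.2. Performance Guarantee

**Proposition 4.** *Let $J=\lceil D\rceil$ and $R=\min\{(bDJ)^{1/3},b\}$. For every network and $b_2$, there is an attack strategy $\sigma^2$ such that every fleet $x$ with accuracies in $I$ satisfies*

$$U^*(x)\le\binom{b+J-1}b\exp\big((C_0+4)R\big)\,G(x,\sigma^2).$$

*Proof.* Partition $[\underline x,\bar x]$ into $J$ bands of length $\delta=D/J\le1$. First classify fleets by the numbers $n_1,\dots,n_J$ of sensors in the bands. There are $\binom{b+J-1}b$ possibilities.

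Consider a band with $n\ge1$ sensors. Its miss probabilities lie in $[\alpha,\alpha\mathrm e^\delta]\subseteq[\alpha,\alpha(1+2\delta)]$, where $\alpha$ depends only on the band. The piecewise linear function defined by

$$f(k/n)=\frac{Q(k)-k\alpha}{2\alpha\delta n},\qquad k=0,\dots,n,$$

is convex and 1-Lipschitz, with values in $[0,1]$. Refine the classification according to the cell containing $f$, using $\varepsilon=(n\delta)^{-2/3}$. There are at most $\exp(C_0(n\delta)^{1/3})$ cells. Within a cell, the partial sums differ by at most $2\alpha(n\delta)^{1/3}$.

By concavity, $\sum_j(n_j\delta)^{1/3}\le(bDJ)^{1/3}$. This sum is also at most $\sum_jn_j=b$, and hence at most $R$. The number $N$ of classes thus satisfies

$$N\le\binom{b+J-1}b\exp(C_0R).$$

Apply Lemma 5 one band at a time. For two fleets in the same class, the guarantees of any attack strategy differ by a factor of at most $\exp(2R)$. The same is then true of their game values.

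Choose a representative of each class, and let $\sigma^2$ be the uniform mixture of equilibrium attack strategies for the representatives. Suppose that $x$ has representative $x'$, with equilibrium strategy $\sigma^2_{x'}$. Payoffs are nonnegative, so

$$G(x,\sigma^2)\ge\frac{G(x,\sigma^2_{x'})}N\ge\frac{\mathrm e^{-2R}U^*(x')}N\ge\frac{\mathrm e^{-4R}U^*(x)}N.\qquad∎$$

*Proof of the upper bounds in Theorem 1.* Averaging Proposition 4 over the prior bounds (1).

If $D\le1$, then $J=1$ and $R\le(bD)^{1/3}$, which gives (a).

If $1\le D\le b$, then $J\le\min\{2D,b\}$. Hence $R\le(2bD^2)^{1/3}$ and

$$\ln\binom{b+J-1}b\le J\ln\frac{2\mathrm eb}J\le3(bJ^2)^{1/3},$$

which gives (b).

If $D\ge b$, then $R\le b$ and $\binom{b+J-1}b\le(2\mathrm eD/b)^b$, which gives (c). ∎

The same argument shows that superpolynomial growth in $b$ requires many types of sensors.

**Corollary 1.** *If every fleet in the prior has at most $p$ distinct accuracies, all in $I$, then the value of secrecy is at most $\mathrm e^2\big((b+1)\lceil bD\rceil\big)^p$.*

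*Proof.* Use $\lceil bD\rceil$ bands of length at most $1/b$, and classify fleets only by the number of sensors in each band. At most $p$ of these numbers are nonzero, so there are at most $((b+1)\lceil bD\rceil)^p$ classes. Within a class, guarantees differ by a factor of at most $\mathrm e$. Mix over representatives as before. ∎

For fixed $I$, a value of secrecy of $\exp(\Omega(b^{1/3}))$ thus requires fleets with $\Omega(b^{1/3}/\ln b)$ distinct accuracies. The fleets in Proposition 1 have $O(b^{1/3})$.

## 5. Conclusion

In the disjoint networks solved by McCann and Dahan, the attacker can play optimally without knowing the sensors' accuracies. We showed that this fails once components can be monitored from two nodes. For arbitrary networks and a fixed nondegenerate closed interval of accuracies in $(0,1)$, the best possible extension of their result loses a factor $\exp(\Theta(b_1^{1/3}))$. We also determined how this factor depends on the interval.

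Several questions remain. We have not identified the constants in the exponents. The networks of Section 3.2 are very large, and the attack strategy of Section 4 is not claimed to be efficiently computable. It would also be useful to know the value of secrecy for the structured monitoring sets that arise in distribution networks.
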